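\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{On existence of a pure state with given one-particle marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Gamma$ be an operator on a separable Hilbert space with $0\le\Gamma\le1$, integer trace $N\ge1$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. We prove that if $\sum_{i>N}\lambda_i\ge3(1-\lambda_N+\lambda_{N+1})$, then $\Gamma$ is the one-particle density matrix of a pure state of $N$ fermions. So the generalized Pauli constraints can exclude only operators at trace-norm distance less than $6$ from a projection of rank $N$, for any number of particles and orbitals. The constants $3$ and $6$ are the best ones that work for all $N$ and all dimensions. For distinguishable particles we prove that nonincreasing probability vectors $\mu_1,\dots,\mu_N$ on $\{0,\dots,r\}$, $r\ge1$, are the marginal spectra of a pure state if $\E(\mu_1)+\dots+\E(\mu_N)\ge r$, and that the bound $r$ cannot be lowered. Both conditions are sufficient but not necessary. The second one is the inequality known from the theory of transport plans supported on a hyperplane.
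\end{abstract}

\noindent\textbf{Keywords}\enspace Multimarginal transport plans $\cdot$ Density matrix functional theory $\cdot$ $N$-representability $\cdot$ Generalized Pauli constraints $\cdot$ Quantum marginal problem

\section{Introduction}

\subsection{Flat transport plans and the one-electron density matrix}

A tuple of probability measures $\mu_1,\dots,\mu_N$ on $\R$ is called \emph{flat} if some transport plan with these marginals is concentrated on a hyperplane $\{x_1+\dots+x_N=C\}$. Such a plan minimizes the repulsive harmonic cost, a model of the interaction of electrons in density functional theory. Write $\E(\mu)$ for the mean of $\mu$. If every $\mu_k$ has a nonincreasing density on its support $[0,r_k]$, then the tuple is flat exactly when
\begin{equation}\label{eq:mean}
r_k\le\E(\mu_1)+\dots+\E(\mu_N)\qquad(k=1,\dots,N).
\end{equation}
This criterion is due to Wang and Wang \cite{WW}. Zimin \cite{Zimin} proved it by a study of extreme points, which turn out to have densities with at most two steps.

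A transport plan is the classical counterpart of a wave function, and the same theory needs an answer to the corresponding question about wave functions. Let $H$ be a separable complex Hilbert space, for instance $L^2(\R^3;\C^2)$. A pure state of $N$ fermions is a unit vector $\Psi\in\bigwedge^NH$. Its marginal is the \emph{one-particle density matrix}
\[
\Gamma_\Psi=N\tr_{2,\dots,N}|\Psi\rangle\langle\Psi|.
\]
We call an operator $\Gamma$ \emph{representable} if $\Gamma=\Gamma_\Psi$ for some such $\Psi$. The representable operators form the domain of Levy's density matrix functional \cite{Levy}. They satisfy the Pauli conditions
\begin{equation}\label{eq:pauli}
0\le\Gamma\le1,\qquad\tr\Gamma=N.
\end{equation}
For mixed states these conditions are also sufficient \cite{Coleman}. For pure states they are not \cite{BD}: the eigenvalues of $\Gamma$ obey further linear inequalities, called the \emph{generalized Pauli constraints}. An algorithm for finding them is known \cite{AK}, but the lists grow quickly with $N$ and $\dim H$ and have been computed only for small systems.

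Two observations link these problems. First, if a plan $\gamma$ on $\Z^N$ is flat, then no two points of its support differ in just one coordinate, and so the wave function $\sqrt\gamma$ has diagonal marginals. Second, eigenvalues can always be listed in nonincreasing order, so the monotonicity needed for \eqref{eq:mean} costs nothing. We use these observations to find the exact distance from the Slater determinants beyond which the generalized Pauli constraints disappear.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Gamma$, followed by zeros if there are finitely many, and put
\[
\Delta(\Gamma)=\sum_{i>N}\lambda_i=\sum_{i\le N}(1-\lambda_i).
\]
This is the expected number of particles outside the $N$ most occupied orbitals.

\begin{theorem}\label{thm:main}
Let $N\ge1$ be an integer and let $\Gamma$ satisfy \eqref{eq:pauli}. If
\begin{equation}\label{eq:main}
\Delta(\Gamma)\ge3\,(1-\lambda_N+\lambda_{N+1}),
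\end{equation}
then $\Gamma$ is representable. In particular, this is so if $\Delta(\Gamma)\ge3$. On the other hand, for every $c<3$ there exist $N$ and a nonrepresentable operator $\Gamma$ of finite rank that satisfies \eqref{eq:pauli} and $\Delta(\Gamma)>c$.
\end{theorem}

The marginals of Slater determinants are the orthogonal projections of rank $N$. The trace-norm distance from $\Gamma$ to this set equals $2\Delta(\Gamma)$. Indeed, every such projection $P$ satisfies
\[
\|P-\Gamma\|_1\ge\tr[(2P-1)(P-\Gamma)]=2(N-\tr P\Gamma)\ge2\Delta(\Gamma),
\]
with equality for the projection onto the first $N$ eigenvectors. Thus \emph{at distance $6$ or more from the Slater determinants the Pauli conditions are the only constraints, and no smaller number has this property for all systems}. In particular, the generalized constraints play no role in a large system in which $\Delta$ grows with the size.

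Inequality \eqref{eq:main} also covers weakly correlated states. It holds, however small $\Delta$ is, when neither $1-\lambda_N$ nor $\lambda_{N+1}$ exceeds $\Delta/6$. It says nothing about very small systems: if $N\le3$, or if $\dim H=d$ and $N(d-N)<3d$, then only projections satisfy it.

For distinguishable particles we show that inequality \eqref{eq:mean} itself is sufficient, although the sum of the means need not be an integer.

\begin{theorem}\label{thm:dist}
Let $N\ge2$ and $r\ge1$ be integers, and let $\mu_1,\dots,\mu_N$ be nonincreasing probability vectors on $\{0,\dots,r\}$. If
\[
\E(\mu_1)+\dots+\E(\mu_N)\ge r,
\]
then there is a unit vector in $(\C^{r+1})^{\otimes N}$ whose $k$th reduced density matrix has spectrum $\mu_k$ for every $k$. For all $N$ and $r$ the statement becomes false if the right-hand side is replaced by a smaller number.
\end{theorem}

In Section~\ref{sec:free} we introduce free plans, which generalize flat ones, and prove Theorem~\ref{thm:dist}. In Section~\ref{sec:V} we describe the convex set $\mathcal V^N_d$ defined by \eqref{eq:main}. Its extreme points are spectra with at most two steps strictly between $0$ and $1$, and we write each of them as a convex combination of marginals of free plans. In Section~\ref{sec:final} we deduce the sufficiency of \eqref{eq:main}, first in finite and then in infinite dimension, and show that the constant is optimal.

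\subsection{Connection with other results}

The closest earlier work is that of Reuvers \cite{Reuvers}. He considered the polytope of ordered spectra allowed by \eqref{eq:pauli} and determined which of its vertices are representable. By interpolating between vertices and using convexity he obtained sufficient conditions that keep an individual eigenvalue away from $1$. He concluded that, in large systems, the representable spectra fill almost all of this polytope by volume. We follow him in using vertices and convexity. What is new in Theorem~\ref{thm:main} is a single linear condition with the optimal constant, valid for all $N$ and in every dimension, together with the example that proves optimality. A volume estimate follows from it in a few lines (Corollary~\ref{cor:volume}).

The physical relevance of the generalized constraints has been much discussed, especially the possibility that a ground state saturates one of them; see \cite{SGC}. Where \eqref{eq:main} is strict, the representable spectra coincide locally with those allowed by \eqref{eq:pauli}. So no further constraint can be active there.

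The passage from a support without adjacent points to a state with diagonal marginals is standard; see Franz \cite{Franz} and, for fermions, \cite{AK}. The same sets appear in coding theory, where a fixed sum of labels is a classical way to produce them \cite{GS}. The reduction to two-step marginals is taken from \cite{Zimin}.

For distinguishable particles the marginal problem has an algorithmic solution \cite{Klyachko}. Closed answers are known for qubits \cite{HSS} and for uniform spectra \cite{BRV}. The discrete form of \eqref{eq:mean} for three marginals was proved by Pebody \cite{Pebody} in connection with the cap set problem; see also Norin \cite{Norin}. The case of Theorem~\ref{thm:dist} with $N=3$ and equality follows at once from his theorem. We have not found the general statement in the literature.

\section{Free transport plans and nonincreasing spectra}\label{sec:free}

\subsection{Notation and preliminaries}

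Let $\mathcal S^N_d$ be the set of nonincreasingly ordered spectra of the operators $\Gamma_\Psi$, where $\Psi\in\bigwedge^N\C^d$ is a unit vector. Let $\mathcal T^N_r$ be the set of $N$-tuples of ordered spectra of the reduced density matrices of unit vectors in $(\C^{r+1})^{\otimes N}$. Unitary maps of the one-particle spaces act on the marginals by conjugation. Hence the existence of a state with given marginals depends only on their spectra.

We use two published results. The first is the convexity theorem for the moment map, applied to the groups $U(d)$ and $U(r+1)^N$; see also \cite{AK,Klyachko}.

\begin{theorem}[Kirwan \cite{Kirwan}, Mumford \cite{Ness}]\label{thm:convex}
The sets $\mathcal S^N_d$ and $\mathcal T^N_r$ are convex polytopes.
\end{theorem}

The second is needed only for Theorem~\ref{thm:dist}.

\begin{theorem}[Pebody \cite{Pebody}]\label{thm:pebody}
Let $C\ge0$ be an integer, and let $\mu_1,\mu_2,\mu_3$ be nonincreasing probability vectors on $\{0,\dots,C\}$ whose means add up to $C$. Then some plan with these marginals is concentrated on $\{x_1+x_2+x_3=C\}$.
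\end{theorem}

\subsection{Free plans}

\begin{definition}
Two points of $\Z^N$ are \emph{adjacent} if they differ in exactly one coordinate. Two finite sets $S,S'$ of the same size are \emph{adjacent} if $|S\setminus S'|=1$. A finitely supported probability measure on $\Z^N$, or on the $N$-element subsets of a set, is a \emph{free plan} if its support contains no two adjacent elements.

The \emph{marginal} of a plan $\gamma$ on subsets is the vector with entries $\gamma(\{S\colon i\in S\})$. We call the plan \emph{uniform} if all these entries are equal.
\end{definition}

Flat plans on $\Z^N$ are free. A plan on subsets of $\Z/n\Z$ is free if the sum of the elements is constant modulo $n$ on its support. Passing to complements preserves freeness.

\begin{lemma}\label{lem:free}
The marginals of a free plan on $\{0,\dots,r\}^N$ are the spectra of the reduced density matrices of a unit vector in $(\C^{r+1})^{\otimes N}$. The marginal of a free plan on $N$-element subsets of $\{1,\dots,d\}$ is the spectrum of $\Gamma_\Psi$ for a unit vector $\Psi\in\bigwedge^N\C^d$.
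\end{lemma}

\begin{proof}
Put $\Psi=\sum_x\sqrt{\gamma(x)}\,e_{x_1}\otimes\dots\otimes e_{x_N}$ in the first case. In the second put $\Psi=\sum_S\sqrt{\gamma(S)}\,e_S$, where $e_S$ is the exterior product of the basis vectors indexed by $S$. In both cases the diagonal entries of the one-particle density matrices are the marginals of $\gamma$. An off-diagonal entry is a sum of terms $\pm\sqrt{\gamma(y)\gamma(y')}$ with $y$ adjacent to $y'$, so it vanishes.
\end{proof}

\subsection{Distinguishable particles}

Denote by $u_b$ the uniform measure on $\{0,\dots,b\}$, so that $\E(u_b)=b/2$.

\begin{lemma}\label{lem:split}
If a free plan on $\Z^N$ has $u_{b+b'}$ among its marginals, then there is a free plan on $\Z^{N+1}$ in which this marginal is replaced by the two marginals $u_b$ and $u_{b'}$, and the others are unchanged.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:pebody} to $u_b,u_{b'},u_{b+b'}$ with $C=b+b'$. It gives random variables $X\sim u_b$ and $Y\sim u_{b'}$ with $X+Y\sim u_{b+b'}$. Replace the value $z$ of the chosen coordinate by a sample of $(X,Y)$ conditioned on $X+Y=z$. Adding the two new coordinates maps adjacent points to adjacent points, and it maps the new support into the old one. Hence the new plan is free.
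\end{proof}

\begin{proposition}\label{prop:polygon}
If nonnegative integers $b_1,\dots,b_N$ satisfy $2\max_kb_k\le b_1+\dots+b_N$, then there is a free plan with marginals $u_{b_1},\dots,u_{b_N}$.
\end{proposition}

\begin{proof}
If $N\ge4$, the two smallest numbers add up to at most half of the total. Replacing them by their sum preserves the hypothesis, so Lemma~\ref{lem:split} reduces the statement to $N=3$. If $N<3$, we append zeros. Thus let $b_1\le b_2\le b_3\le b_1+b_2$.

If $b_1+b_2+b_3$ is even, apply Theorem~\ref{thm:pebody} with $C=(b_1+b_2+b_3)/2$.

Otherwise $b_1\ge1$ and $b_3+1\le b_1+b_2$. Put $C=(b_1+b_2+b_3+1)/2$. Both triples $(b_1,b_2,b_3\pm1)$ have even sum and satisfy the hypothesis. They give two plans on the hyperplane $\{x_1+x_2+x_3=C\}$ with first marginals $u_{b_1},u_{b_2}$. The third marginal of the first plan is uniform on $\{0,\dots,b_3+1\}$. The third marginal of the second plan, after a shift by $1$, is uniform on $\{1,\dots,b_3\}$.

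Mix these plans with weights $\frac{b_3+2}{2(b_3+1)}$ and $\frac{b_3}{2(b_3+1)}$, and reduce $x_3$ modulo $b_3+1$. The third marginal becomes $u_{b_3}$. All coordinates now lie in $\{0,\dots,b_3\}$ and their sum is constant modulo $b_3+1$. So the plan is free.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
The nonincreasing probability vectors on $\{0,\dots,r\}$ form a simplex with vertices $u_0,\dots,u_r$. The tuples in the statement form the intersection of a product of $N$ such simplices with a half-space. By Theorem~\ref{thm:convex} it suffices to show that the extreme points of this intersection belong to $\mathcal T^N_r$. An extreme point is either a vertex of the product, or a point of an edge of the product at which $\sum_k\E(\mu_k)=r$.

At a vertex we have $\mu_k=u_{b_k}$ and $\sum_kb_k\ge2r\ge2\max_kb_k$. So Proposition~\ref{prop:polygon} and Lemma~\ref{lem:free} apply.

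On an edge we may assume that $\mu_k=u_{b_k}$ for $k<N$ and that $b_1$ is the largest of these numbers. Put $B=b_1+\dots+b_{N-1}$. Since $\E(\mu_N)\le r/2$, we have $B=2r-2\E(\mu_N)\ge r$.

\textit{Case 1: $2b_1\le B$.} For every $c\le r$ the tuple $(b_1,\dots,b_{N-1},c)$ satisfies the hypothesis of Proposition~\ref{prop:polygon}. Since $\mu_N$ is a convex combination of the measures $u_c$, we conclude by Lemma~\ref{lem:free} and Theorem~\ref{thm:convex}.

\textit{Case 2: $2b_1>B$.} Then $B-b_1<r$, and Theorem~\ref{thm:pebody} with $C=r$ gives a flat plan with marginals $u_{b_1},u_{B-b_1},\mu_N$. Split the middle coordinate by Lemma~\ref{lem:split}, or delete it if $N=2$, and apply Lemma~\ref{lem:free}.

For optimality take $\mu_1=u_r$, $\mu_2=(1-\varepsilon)u_r+\varepsilon u_0$ with $0<\varepsilon<1$, and $\mu_k=u_0$ for $k\ge3$. The means add up to $r-\varepsilon r/2$. A state with these marginal spectra would be the product of a pure state of the first two particles and a state of the others. The Schmidt decomposition would then give $\mu_1=\mu_2$, which is false.
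\end{proof}

\section{The set $\mathcal V^N_d$ and its extreme points}\label{sec:V}

\subsection{Definition of the set $\mathcal V^N_d$}

Fix $1\le N\le d$. Given $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$, put $\lambda_0=1$, $\lambda_{d+1}=0$ and
\begin{equation}\label{eq:w}
w(z)=\lambda_{N+z}-\lambda_{N+z+1},\qquad-N\le z\le d-N.
\end{equation}
This is an affine bijection onto the set of probability measures on $\{-N,\dots,d-N\}$. Its inverse is $\lambda_i=\sum_{z\ge i-N}w(z)$. Writing $z_+=\max(z,0)$, we have
\[
\sum_i\lambda_i=N+\E(w),\qquad\sum_{i>N}\lambda_i=\sum_zz_+w(z),\qquad\lambda_N-\lambda_{N+1}=w(0).
\]
So conditions \eqref{eq:pauli} and \eqref{eq:main} describe the following polytope.

\begin{definition}
Let $\mathcal V^N_d$ be the set of probability measures $w$ on $\{-N,\dots,d-N\}$ such that
\[
\E(w)=0,\qquad\sum_zz_+w(z)\ge3(1-w(0)).
\]
A probability measure $w$ with mean zero is \emph{admissible} if the corresponding vector $\lambda$ is the marginal of a free plan on $N$-element subsets of $\{1,\dots,d\}$.
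\end{definition}

The map $S\mapsto\{d+1-i\colon i\notin S\}$ replaces $N$ by $d-N$ and $\lambda_i$ by $1-\lambda_{d+1-i}$. It therefore replaces $w(z)$ by $w(-z)$. This \emph{reflection} preserves admissibility. It also maps $\mathcal V^N_d$ onto $\mathcal V^{d-N}_d$, because $\sum z_+w(z)=\frac12\sum|z|w(z)$ when the mean is zero.

For positive integers $a\le N$ and $b\le d-N$ let $w[a,b]$ be the measure with mean zero on the two points $-a$ and $b$. Its mass at $b$ is $a/(a+b)$. The corresponding spectrum consists of $N-a$ ones, then $a+b$ entries equal to $a/(a+b)$, then zeros.

\begin{proposition}\label{prop:extreme}
Up to reflection, every extreme point $w$ of $\mathcal V^N_d$ has one of the following forms:
\begin{enumerate}
\item[(i)] $w$ is the Dirac measure at $0$;
\item[(ii)] $w=w[a,b]$ with $a,b\ge4$;
\item[(iii)] $w$ is supported on three points $-a'<-a<0<b$, its mass at $b$ is $3/b$, and
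\begin{equation}\label{eq:edge}
a'\ge4,\qquad b\ge4,\qquad(a'-3)(b-3)>9.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
If $0<w(0)<1$, then $w$ is a nontrivial convex combination of the Dirac measure at $0$ and of $w$ conditioned on $z\ne0$. Both belong to $\mathcal V^N_d$. So either (i) holds or $w(0)=0$. In the latter case the defining inequality reads $\sum z_+w(z)\ge3$.

If the support has at least four points, it carries a nonzero signed measure $\sigma$ that annihilates the functions $1$, $z$ and $z_+$. Then $w\pm\varepsilon\sigma\in\mathcal V^N_d$ for small $\varepsilon$, which contradicts extremality. The same argument with the functions $1$ and $z$ shows that a support of three points forces $\sum z_+w(z)=3$.

If the support has two points, then $w=w[a,b]$ and $3\le ab/(a+b)<\min(a,b)$. This gives (ii).

If it has three points, then after a reflection they are $-a'<-a<0<b$, and $w(b)=3/b$. The probability measures with mean zero on these points form a segment with endpoints $w[a,b]$ and $w[a',b]$, and $w$ lies in its interior. Comparing the masses at $b$, we get $3/b<a'/(a'+b)$. This implies \eqref{eq:edge}.
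\end{proof}

\subsection{Uniform free plans}

The existence of the states given by the next lemma is known; see \cite{Reuvers}. We need them in the form of plans.

\begin{lemma}\label{lem:uniform}
A uniform free plan on the $k$-element subsets of an $m$-element set exists in the following cases:
\begin{enumerate}
\item[(a)] $k=2$ and $m$ is even;
\item[(b)] $3\le k\le m-3$ and $m\ge7$.
\end{enumerate}
In particular, $w[a,b]$ is admissible if $a=2$ and $b$ is even, or if $a\ge3$ and $b\ge4$.
\end{lemma}

\begin{proof}
In case (a) choose uniformly a pair from a fixed perfect matching.

In case (b) we may pass to complements and assume that $k\le m/2$. Choose uniformly a translate of
\[
T=\{0,1,\dots,k-2\}\cup\{k\}\subset\Z/m\Z.
\]
This plan is uniform. To see that it is free, it suffices to find two elements of $T$ outside $T+s$ for each $1\le s\le m/2$. For $s=1$ take $0$ and $k$. For $2\le s\le m-k-1$ we have $T+s\subset\{2,\dots,m-1\}$, and we take $0$ and $1$. The only remaining possibility is $s=k=m/2\ge4$. Then $T+s=\{k,\dots,2k-2\}\cup\{0\}$, and we take $1$ and $2$.

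For the last statement use $k=a$ and $m=a+b$, and add the first $N-a$ orbitals to every set.
\end{proof}

The measures $w[1,b]$ with $b>1$, and $w[2,b]$ with $b$ odd, do not correspond to pure states. To approach them closely enough we need plans in which two groups of particles are dependent.

\begin{lemma}\label{lem:three}
For every $n\ge6$ there are three uniform free plans on the triples of an $n$-element set whose supports are pairwise disjoint.
\end{lemma}

\begin{proof}
For $n=6$ take three different partitions into two triples. Each gives a plan with two equal weights.

For $n=7$ and $n=8$ consider the following plans on $\Z/n\Z$, where $xyz$ stands for $\{x,y,z\}$:
\[
n=7:\quad
\begin{array}{c|ccccc}
\text{triple}&016&025&034&124&356\\\hline
7\cdot\text{weight}&1&1&1&2&2
\end{array}
\]
\[
n=8:\quad
\begin{array}{c|ccccccc}
\text{triple}&017&035&026&125&367&134&457\\\hline
16\cdot\text{weight}&1&1&4&2&2&3&3
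\end{array}
\]
Each point is covered with probability $3/n$, and all triples lie on the hyperplane $x+y+z\equiv0\pmod n$. The translates of the plan by $0$, $1$ and $2$ lie on the parallel hyperplanes with sums $0$, $3$ and $6$. So they are free and their supports are disjoint.

For $n\ge9$ take a uniformly chosen translate of $\{0,1,3\}$, of $\{0,2,3\}$, and of $\{0,1,4\}$. In each of these triples the six nonzero differences are distinct modulo $n$. Hence two different translates of one triple share at most one point, and the three plans are free. The cyclic sequences of gaps are $(1,2,n-3)$, $(2,1,n-3)$ and $(1,3,n-4)$. None is a rotation of another, so the supports are disjoint.
\end{proof}

\begin{lemma}\label{lem:joint}
Let $A$ and $B$ be disjoint sets with $|A|=M\ge2$ and $|B|=n\ge6$. There are a random pair $E\subset A$ and a random triple $T\subset B$, each with a uniform marginal, such that the law of $(A\setminus E)\cup T$ is a free plan.
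\end{lemma}

\begin{proof}
Two sets of this form are adjacent only if their pairs coincide and their triples are adjacent, or their triples coincide and their pairs are adjacent. Let $\gamma_1,\gamma_2,\gamma_3$ be the plans from Lemma~\ref{lem:three}.

If $M$ is even, choose $E$ uniformly from a perfect matching of $A$, and choose $T$ independently with law $\gamma_1$.

If $M$ is odd, divide $A$ into a triangle and $(M-3)/2$ disjoint pairs. Let $E$ be each side of the triangle with probability $1/M$, and each of the other pairs with probability $2/M$. Every point of $A$ then belongs to $E$ with probability $2/M$. If $E$ is the $i$th side of the triangle, choose $T$ with law $\gamma_i$. Otherwise choose $T$ with law $\gamma_1$.

In both cases the conditional law of $T$ given $E$ is uniform and free. The only adjacent values of $E$ are sides of the triangle, and they never occur with the same triple.
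\end{proof}

\subsection{Spectra with two steps}

\begin{proposition}\label{prop:edge}
Every measure of the form (iii) in Proposition~\ref{prop:extreme} is a convex combination of two admissible measures.
\end{proposition}

\begin{proof}
Parametrize the segment from $w[a,b]$ to $w[a',b]$ by the mass $p$ at the point $b$, so that
\[
\frac a{a+b}\le p\le\frac{a'}{a'+b}.
\]
Put $M=a'-a$ and $m=a+b$. The spectrum with parameter $p$ is
\begin{equation}\label{eq:twostep}
(\underbrace{1,\dots,1}_{N-a'},\ \underbrace{1-h,\dots,1-h}_{M},\ \underbrace{p,\dots,p}_{m},\ 0,\dots,0),\qquad Mh=mp-a.
\end{equation}
Our measure has $p=3/b$. The right endpoint $w[a',b]$ is admissible by \eqref{eq:edge} and Lemma~\ref{lem:uniform}. So it suffices to find an admissible point of the segment with parameter $p_0\le3/b$.

Let $A$ and $A'$ be the blocks of $M$ and $m$ orbitals in \eqref{eq:twostep}. The first $N-a'$ orbitals will always be occupied, and those after $A'$ always empty. An $N$-element set of this kind consists of $A$ with $j$ points removed, together with $a+j$ points of $A'$. We call the removed points \emph{holes}.

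We construct a free plan whose marginal is constant on $A$ and equals $p_0\le3/b$ on $A'$. Counting particles then gives the relation in \eqref{eq:twostep}. Since $h\ge0$, we get $p_0\ge a/(a+b)$, so this marginal is indeed a point of the segment.

If $a\ge3$, or if $a=2$ and $b$ is even, the left endpoint $w[a,b]$ is admissible by Lemma~\ref{lem:uniform}. In the remaining cases fix an orbital $*\in A'$ and put $B=A'\setminus\{*\}$. We mix a free plan without holes and a free plan with at least two holes. A set without holes is never adjacent to a set with two or more, so the mixture is free.

\textit{Case 1: $a=2$ and $b$ is odd.} Here $M\ge2$, and $|B|=b+1\ge6$ is even. With probability $1-2/b$ make no holes and occupy a pair chosen uniformly from a perfect matching of $B$. With probability $2/b$ take $(E,T)$ from Lemma~\ref{lem:joint}, make holes at $E$ and occupy $T\cup\{*\}$. The orbital $*$ is occupied with probability $2/b$. Each orbital of $B$ is occupied with probability
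\[
\frac{2(1-2/b)+3\cdot2/b}{b+1}=\frac2b.
\]
So $p_0=2/b$.

\textit{Case 2: $a=1$ and $b\ge6$.} Here $M\ge3$ and $|B|=b$. With probability $3/(b+3)$ make no holes and occupy $*$. With probability $b/(b+3)$ take $(E,T)$ from Lemma~\ref{lem:joint}, make holes at $E$ and occupy $T$. Every orbital of $A'$ is occupied with probability $p_0=3/(b+3)$.

\textit{Case 3: $a=1$ and $b\in\{4,5\}$.} By \eqref{eq:edge} we have $M\ge12$ if $b=4$, and $M\ge7$ if $b=5$. So Lemma~\ref{lem:uniform} gives a uniform free plan on the $(b-1)$-element subsets of $A$. With probability $1/2$ make no holes and occupy $*$. With probability $1/2$ choose $b-1$ holes according to this plan and occupy all of $B$. Then $p_0=1/2$.

In each case the holes are uniform on $A$ and $p_0\le3/b$.
\end{proof}

\section{The inclusion of $\mathcal V^N_d$ into the set of representable spectra}\label{sec:final}

\subsection{Proof of the sufficiency}

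We write $\mathbf a^*(v)$ and $\mathbf a(v)$ for the creation and annihilation operators, so that
\[
\langle u,\Gamma_\Psi v\rangle=\langle\Psi,\mathbf a^*(v)\mathbf a(u)\Psi\rangle.
\]
We restate the first part of Theorem~\ref{thm:main}.

\begin{theorem*}
If $0\le\Gamma\le1$, $\tr\Gamma=N$ and $\Delta(\Gamma)\ge3(1-\lambda_N+\lambda_{N+1})$, then $\Gamma$ is representable.
\end{theorem*}

\begin{proof}
First let $\Gamma$ have finite rank $d$, and restrict it to its range. The measure \eqref{eq:w} belongs to $\mathcal V^N_d$, so it is a convex combination of extreme points of this polytope. Extreme points of the form (i) are admissible, because a Dirac plan is free. Those of the form (ii) are admissible by Lemma~\ref{lem:uniform}. Those of the form (iii) are convex combinations of admissible measures by Proposition~\ref{prop:edge}. The same holds for their reflections.

Thus the spectrum of $\Gamma$ is a convex combination of nonincreasing marginals of free plans. These belong to $\mathcal S^N_d$ by Lemma~\ref{lem:free}. By Theorem~\ref{thm:convex} so does the spectrum of $\Gamma$.

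Now let $\Gamma=\sum_{i\ge1}\lambda_i|e_i\rangle\langle e_i|$ have infinite rank. Formula \eqref{eq:w} defines a probability measure $w$ with mean zero on $\{z\ge-N\}$. For an integer $L\ge1$, replace the restriction of $w$ to $\{z>L\}$ by a measure with the same mass and barycenter, supported on at most two consecutive integers greater than $L$. This changes none of the quantities $\E(w)$, $w(0)$ and $\sum z_+w(z)$.

The resulting spectrum $\lambda^{(L)}$ has finitely many nonzero entries and satisfies the hypotheses. Moreover, $\lambda_i^{(L)}=\lambda_i$ for $i\le N+L$. By the first part of the proof there is a unit vector $\Psi_L$ with
\[
\Gamma_{\Psi_L}=\sum_i\lambda_i^{(L)}|e_i\rangle\langle e_i|.
\]
Let $\Pi_K$ be the projection onto $\bigwedge^N\operatorname{span}(e_1,\dots,e_K)$. For $K\le N+L$ we have
\[
\|(1-\Pi_K)\Psi_L\|^2\le\tr\Gamma_{\Psi_L}-\sum_{i\le K}\lambda_i^{(L)}=\sum_{i>K}\lambda_i.
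\]
The right-hand side tends to $0$ as $K\to\infty$, and each $\Pi_K$ has finite rank. Hence a subsequence of $(\Psi_L)$ converges in norm to a unit vector $\Psi$. The operators $\mathbf a^*(v)\mathbf a(u)$ are bounded, so $\Gamma_\Psi=\Gamma$.
\end{proof}

Let $A(n,k)$ denote the number of permutations of $n$ elements with $k$ descents.

\begin{corollary}\label{cor:volume}
Let $1\le N<d$. In the polytope $\{x\in[0,1]^d\colon\sum_ix_i=N\}$, the fraction of the volume occupied by nonrepresentable spectra is at most
\[
\frac{3^{d-1}\binom dN\binom{d-2}{N-1}}{A(d-1,N-1)}.
\]
For $d=2N$ it is at most $12^d/(d-2)!$.
\end{corollary}

\begin{proof}
Measure volume in the first $d-1$ coordinates. By the classical formula, the polytope has volume $A(d-1,N-1)/(d-1)!$. A nonrepresentable $x$ satisfies
\[
\sum_{i\in S}(1-x_i)=\sum_{i\notin S}x_i<3
\]
for some $N$-element set $S$. For each $S$ the set of such points has volume at most
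\[
\int_0^3\frac{t^{N-1}}{(N-1)!}\,\frac{t^{d-N-1}}{(d-N-1)!}\,dt=\frac{3^{d-1}}{(d-1)!}\binom{d-2}{N-1}.
\]
Summing over $S$ gives the first bound. For $d=2N$ the number $A(d-1,N-1)$ is the largest of $d-1$ numbers with sum $(d-1)!$, which gives the second.
\end{proof}

\subsection{Optimality of the constant}

The example below is the spectrum of Case 2 in Proposition~\ref{prop:edge}, with slightly fewer holes than that construction uses and with a very large block $A$.

\begin{proposition}
Let $m\ge8$ be an integer, and put
\[
M=m^3,\qquad N=M+1,\qquad s=2-\frac8m,\qquad h=\frac sM,\qquad p=\frac{1+s}m.
\]
Let $H=U\oplus V$ with $\dim U=M$ and $\dim V=m$. Let $\Gamma$ equal $1-h$ on $U$ and $p$ on $V$. Then $\Gamma$ satisfies \eqref{eq:pauli} and is not representable, and
\[
\Delta(\Gamma)=\Bigl(1-\frac1m\Bigr)\Bigl(3-\frac8m\Bigr).
\]
\end{proposition}

\begin{proof}
We have $0<p<1-h<1$ and $\tr\Gamma=M-s+1+s=N$. Hence $\Delta(\Gamma)=(m-1)p$, as stated.

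Suppose that $\Gamma=\Gamma_\Psi$. Decompose $\Psi=\sum_j\Psi_j$ according to the number of holes in $U$:
\[
\Psi_j\in\textstyle\bigwedge^{M-j}U\otimes\bigwedge^{j+1}V,\qquad q_j=\|\Psi_j\|^2.
\]
Then $\sum_jq_j=1$ and $\sum_jjq_j=Mh=s$. For unit vectors $u\in U$ and $v\in V$, the nonnegative operators $\mathbf a(u)\mathbf a^*(u)$ and $\mathbf a^*(v)\mathbf a(v)$ preserve this decomposition. Their expectations in the state $\Psi$ are $h$ and $p$. Therefore, for every $j$,
\begin{equation}\label{eq:sector}
\|\mathbf a^*(u)\Psi_j\|^2\le h,\qquad\|\mathbf a(v)\Psi_j\|^2\le p.
\end{equation}

Let $\Omega$ be a unit vector in the one-dimensional space $\bigwedge^MU$. We have $\Psi_0=\sqrt{q_0}\,\Omega\otimes v$ for some unit vector $v\in V$. So \eqref{eq:sector} gives $q_0\le p\le3/m$.

The map $u\mapsto\mathbf a(u)\Omega$ is an antiunitary map of $U$ onto $\bigwedge^{M-1}U$. Hence the Schmidt decomposition of $\Psi_1$ has the form
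\[
\Psi_1=\sum_t\sigma_t\,\mathbf a(u_t)\Omega\otimes\eta_t,
\]
where the vectors $u_t\in U$ are orthonormal, and so are the vectors $\eta_t\in\bigwedge^2V$. There are at most $\binom m2$ terms. By \eqref{eq:sector} we have $\sigma_t^2=\|\mathbf a^*(u_t)\Psi_1\|^2\le h$. Thus
\[
q_1\le\binom m2h\le\frac1m.
\]
It follows that
\[
s=\sum_jjq_j\ge q_1+2(1-q_0-q_1)\ge2-\frac7m,
\]
which contradicts the definition of $s$.
\end{proof}

As $m\to\infty$, the value $\Delta(\Gamma)$ tends to $3$. This completes the proof of Theorem~\ref{thm:main}. Since $1-\lambda_N+\lambda_{N+1}\le1$, the same operators show that the factor $3$ in \eqref{eq:main} cannot be lowered.

\begin{thebibliography}{99}

\bibitem{AK} M.~Altunbulak, A.~Klyachko, The Pauli principle revisited, \emph{Comm. Math. Phys.} 282 (2008), 287--322.

\bibitem{BD} R.~E.~Borland, K.~Dennis, The conditions on the one-matrix for three-body fermion wavefunctions with one-rank equal to six, \emph{J. Phys. B} 5 (1972), 7--15.

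\bibitem{BRV} J.~Bryan, Z.~Reichstein, M.~Van Raamsdonk, Existence of locally maximally entangled quantum states via geometric invariant theory, \emph{Ann. Henri Poincar\'e} 19 (2018), 2491--2511.

\bibitem{Coleman} A.~J.~Coleman, Structure of fermion density matrices, \emph{Rev. Mod. Phys.} 35 (1963), 668--686.

\bibitem{Franz} M.~Franz, Moment polytopes of projective $G$-varieties and tensor products of symmetric group representations, \emph{J. Lie Theory} 12 (2002), 539--549.

\bibitem{GS} R.~L.~Graham, N.~J.~A.~Sloane, Lower bounds for constant weight codes, \emph{IEEE Trans. Inform. Theory} 26 (1980), 37--43.

\bibitem{HSS} A.~Higuchi, A.~Sudbery, J.~Szulc, One-qubit reduced states of a pure many-qubit state: polygon inequalities, \emph{Phys. Rev. Lett.} 90 (2003), 107902.

\bibitem{Kirwan} F.~Kirwan, Convexity properties of the moment mapping, III, \emph{Invent. Math.} 77 (1984), 547--552.

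\bibitem{Klyachko} A.~Klyachko, Quantum marginal problem and representations of the symmetric group, arXiv:quant-ph/0409113.

\bibitem{Levy} M.~Levy, Universal variational functionals of electron densities, first-order density matrices, and natural spin-orbitals and solution of the $v$-representability problem, \emph{Proc. Natl. Acad. Sci. USA} 76 (1979), 6062--6065.

\bibitem{Ness} L.~Ness, A stratification of the null cone via the moment map, with an appendix by D.~Mumford, \emph{Amer. J. Math.} 106 (1984), 1281--1329.

\bibitem{Norin} S.~Norin, A distribution on triples with maximum entropy marginal, \emph{Forum Math. Sigma} 7 (2019), e46.

\bibitem{Pebody} L.~Pebody, Proof of a conjecture of Kleinberg--Sawin--Speyer, \emph{Discrete Analysis} 2018:13.

\bibitem{Reuvers} R.~Reuvers, Generalized Pauli constraints in large systems: the Pauli principle dominates, \emph{J. Math. Phys.} 62 (2021), 032204; arXiv:1911.00471.

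\bibitem{SGC} C.~Schilling, D.~Gross, M.~Christandl, Pinning of fermionic occupation numbers, \emph{Phys. Rev. Lett.} 110 (2013), 040404.

\bibitem{WW} B.~Wang, R.~Wang, Joint mixability, \emph{Math. Oper. Res.} 41 (2016), 808--826.

\bibitem{Zimin} A.~P.~Zimin, On existence of measure with given marginals supported on a hyperplane, arXiv:2010.07263.

\end{thebibliography}

\end{document}
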